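# Optimising over dual network inequalities with several step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimise a linear function over a bounded system $x_i-x_j\ge b_{ij}$ in which each variable is continuous or a multiple of a prescribed step. We treat steps that form a divisibility chain, and two arbitrary steps without continuous variables. For both classes we give an algorithm whose exponent is proportional to a *depth*, computed from the ratios in the chain or from Euclid's algorithm on the two steps. Conversely, every step set in either class can encode a clique problem whose parameter is proportional to its depth. Hence the problem is NP-hard for powers of two and for two consecutive Fibonacci numbers, and under the exponential time hypothesis our exponent is optimal up to a constant factor. For steps $q$ and $q+1$ the problem is polynomial without continuous variables and NP-hard with them.

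*Keywords:* Dual network inequalities; Mixed-integer programming; Continued fractions; Discrete convexity

## 1. Introduction

We consider the problem

$$
\begin{aligned}
\text{minimise } & c^{\mathrm T}x\\
\text{subject to } & x_i-x_j\ge b_{ij} && (i,j\in N)\\
& l_j\le x_j\le u_j && (j\in N)\\
& x_j\in d_j\mathbb Z && (j\in J),
\end{aligned}\tag{1}
$$

where $J\subseteq N=\{1,\dots,n\}$. The data are rational, except that $b_{ij}=-\infty$ marks an absent constraint, and $L$ denotes their binary encoding length. The numbers $d_j>0$ are the *steps*, and the variables outside $J$ are *continuous*. We refer to (1) as *optimisation over a system of dual network inequalities* (OSDNI).

The case of a single step is well understood. Butkovič [2] gave a pseudopolynomial max-algebraic method for feasibility, Conforti et al. [5] gave an extended formulation, and Zambelli [16] recently proved that optimisation is strongly polynomial.

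For several steps there is a pseudopolynomial algorithm [9]. Feasibility is NP-complete [11,15], but it is polynomial if the steps form a divisibility chain [15]. Optimisation has been studied for the mixing set, whose constraints form a star. It is polynomial for a chain [6,18] and NP-hard for arbitrary steps [7]. These hardness proofs use an unbounded number of steps that do not form a chain. They say nothing about the two natural extensions of the single-step case, which are the subject of this paper:

* **(C)** The distinct steps $D_1,\dots,D_h$ form a chain, that is, the ratios $r_t=D_{t+1}/D_t$ are integers. Continuous variables are allowed.
* **(E)** There are two steps $p>q$ and no continuous variables. If $a_1,\dots,a_h$ are the quotients produced by Euclid's algorithm on $p$ and $q$, we put $r_t=a_{t+1}+1$.

In both cases we define the *depth* of the step set at resolution $R\ge2$ by

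$$\Delta(R)=\sum_{t=1}^{h-1}\min(1,\log_R r_t).$$

We will show that this number governs the complexity of OSDNI.

1. In cases (C) and (E), OSDNI can be solved in time $L^{O(1+\Delta(L))}$, and so in time $L^{O(h)}$ (Theorem 3.1).
2. *Every* step set of type (C) or (E) with $\Delta(R)\ge 8k+2$ can encode the $k$-clique problem on $R$ vertices (Theorem 4.1). So both cases are NP-hard, and under the exponential time hypothesis (ETH) the exponent cannot be reduced to $o(h)$.
3. If continuous variables are added to (E), a short run of Euclid's algorithm no longer helps. *Every* pair whose ratio $p/q$ has reduced denominator at least $2^m$ can encode satisfiability in $m$ variables (Theorem 5.1).

We also determine which divisibility patterns of the steps guarantee polynomial solvability (Corollary 4.2). We do not define a depth for step sets outside (C) and (E).

The use of discrete convexity for a single step is due to Zambelli [16], and for chains our algorithm iterates his idea. For two steps there is no exact period at the intermediate scales, and we work with approximate periods instead. Section 4 uses Ostrowski's numeration by convergents; continued fractions were used in a different hardness proof by Nguyen and Pak [14]. Section 5 is in the spirit of the exponential examples of Zadeh [17] and Carstensen [3], and uses repeated reflection as in [1].

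## 2. Minimising over boxes

After scaling we may assume that all finite data are integers.

**Remark 2.1.** If $B=(b_{ij})$, $l$, $u$ and the steps are integral, then giving each continuous variable the step 1 changes neither feasibility nor the optimal value. Indeed, once the variables in $J$ are fixed, the remaining system is totally unimodular with an integral right-hand side.

A *box* is a product $Y=Y_1\times\dots\times Y_n$ of finite intervals of integers, called its *sides*. It has *width* at most $\gamma$ if $|Y_j|\le\gamma_j$ for all $j$. We write $\vee,\wedge$ for the componentwise maximum and minimum, and $w^+=\max(w,0)$.

Let $\gamma$ be a positive integer vector. For $y,z\in Y$ and an integer $\alpha\ge0$ put

$$y'=(y-\alpha\gamma)\vee z,\qquad z'=y\wedge(z+\alpha\gamma).$$

Then $y',z'\in Y$ and $y'+z'=y+z$. We call $f$ *$\gamma$-convex* on $Y$ if

$$f(y)+f(z)\ge f(y')+f(z')\tag{2}$$

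for all such $y,z,\alpha$. Linear functions are $\gamma$-convex, and so are nonnegative combinations of $\gamma$-convex functions. Inequality (2) for $\alpha=0$ is submodularity. For $\gamma=\mathbf 1$ the definition is that of $L^\natural$-convexity [13].

**Theorem 2.1** ([8,10,13]). *Let $f$ be an integer-valued function, given by an oracle, on a box whose sides have at most $K$ points, and let $|f|\le G$. A minimiser can be found in a time, including oracle calls, that is polynomial in*

1. *$n$, $K$ and $\log G$, if $f$ is submodular;*
2. *$n$, $\log K$ and $\log G$, if $f$ is $L^\natural$-convex.*

To *cut* a box is to partition each side into intervals. The products of these intervals are the *cells*, and in their natural order they are indexed by the points of another box. The *cell function* of $f$ assigns to each cell the minimum of $f$ on it. The *$\gamma$-cut* divides $Y_j$ into consecutive intervals of $\gamma_j$ points, the last of which may be shorter.

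**Lemma 2.1.** *If $f$ is submodular on $Y$, then the cell function of every cut is submodular. If $f$ is $\gamma$-convex on $Y$, then the cell function of the $\gamma$-cut is $L^\natural$-convex.*

**Proof.** The map $\iota$ sending a point to the index of its cell commutes with $\vee$ and $\wedge$. For the $\gamma$-cut it extends to $\mathbb Z^n$ by $\iota_j(z)=\lfloor (z_j-\min Y_j)/\gamma_j\rfloor$, and then $\iota(z+\gamma)=\iota(z)+\mathbf 1$. Both claims follow by applying (2) to minimisers of $f$ in two given cells. ∎

**Lemma 2.2.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, let $F:\mathbb Z\to\mathbb Z$ be nondecreasing and let $i\ne j$.*

1. *The function $\varphi(d_jz_j-d_iz_i)$ is submodular. It is $\gamma$-convex on $Y$ if $d_k\gamma_k$ has the same value for all $k$ with $|Y_k|>1$.*
2. *The function $\varphi(F(z_j)-z_i)$ is submodular. It is $\gamma$-convex on $Y$ if $F(w+\gamma_j)=F(w)+\gamma_i$ for every $w\in Y_j$ other than the largest.*

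**Proof.** For $\xi,\eta\in\mathbb R^2$ and $\sigma\ge0$ put $\xi'=(\xi-\sigma\mathbf 1)\vee\eta$ and $\eta'=\xi\wedge(\eta+\sigma\mathbf 1)$. Then $\xi'_k=\eta_k+(\xi_k-\eta_k-\sigma)^+$. The map $w\mapsto(w-\sigma)^+$ is nondecreasing and 1-Lipschitz, so $\xi_1'-\xi_2'$ lies between $\eta_1-\eta_2$ and $\xi_1-\xi_2$. As $\xi'+\eta'=\xi+\eta$, convexity gives

$$\varphi(\xi_1-\xi_2)+\varphi(\eta_1-\eta_2)\ge\varphi(\xi'_1-\xi'_2)+\varphi(\eta'_1-\eta'_2).$$

Let $Tz=(d_jz_j,d_iz_i)$ in part 1 and $Tz=(F(z_j),z_i)$ in part 2. It suffices to find $\sigma$ with $T(y')=(Ty)'$ and $T(z')=(Tz)'$. For $\alpha=0$ we take $\sigma=0$, which proves submodularity.

In part 1 take $\sigma$ to be $\alpha$ times the common value. A coordinate with $|Y_k|=1$ is unchanged by both operations.

In part 2 take $\sigma=\alpha\gamma_i$. Only the first coordinate of $T$ needs checking. If $y_j\ge z_j+\alpha\gamma_j$, then the hypothesis, applied $\alpha$ times, gives

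$$F(y_j-\alpha\gamma_j)=F(y_j)-\sigma\ge F(z_j),\qquad F(z_j+\alpha\gamma_j)=F(z_j)+\sigma,$$

as required. Otherwise $y'_j=z_j$ and $z'_j=y_j$, and we need $F(y_j)\le F(z_j)+\sigma$. Let $\beta\ge0$ be the least integer with $y_j\le z_j+\beta\gamma_j$. Then $\beta\le\alpha$ and $F(y_j)\le F(z_j+\beta\gamma_j)=F(z_j)+\beta\gamma_i$. ∎

## 3. Solving OSDNI

We first fix notation for case (E). Let $P_{-1}=Q_0=1$, $P_0=Q_{-1}=0$ and

$$P_t=a_tP_{t-1}+P_{t-2},\quad Q_t=a_tQ_{t-1}+Q_{t-2},\quad \varepsilon_t=qQ_t-pP_t,\quad\delta_t=|\varepsilon_t|.$$

The $\delta_t$ are the remainders in Euclid's algorithm. They decrease to $\delta_h=0$, and the $\varepsilon_t$ alternate in sign. For $0\le t<h$ we have the standard identities

$$|P_{t+1}Q_t-P_tQ_{t+1}|=1,\quad \delta_{t-1}=a_{t+1}\delta_t+\delta_{t+1},\quad Q_{t+1}\delta_t+Q_t\delta_{t+1}=p.\tag{3}$$

In case (C), give the continuous variables the step $D_0=1$. In both cases put $z_j=x_j/d_j$, so that the bounds define a box $Z$. We may assume that $Z\neq\emptyset$ and that all $b_{ii}\le0$. Each finite constraint with $i\ne j$ is replaced by a penalty $\pi$, as follows.

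In case (C), let $\pi=(b_{ij}+d_jz_j-d_iz_i)^+$.

In case (E), a constraint between variables of equal step reads $z_i\ge F(z_j)$ with $F(w)=w+\text{const}$. A constraint between a variable $i$ of step $q$ and a variable $j$ of step $p$ reads $z_i\ge F(z_j)$ or $z_i\le F(z_j)$, where

$$F(w)=\lceil (pw+b)/q\rceil\tag{4}$$

for an integer $b$. Accordingly, let $\pi=(F(z_j)-z_i)^+$ or $\pi=(z_i-F(z_j))^+$.

Now define

$$f(z)=\sum_j c_jd_jz_j+M\sum\pi(z),\qquad M=1+\sum_j|c_j|(u_j-l_j).$$

The penalties are nonnegative integers and vanish exactly when their constraints hold. So a minimiser of $f$ on $Z$ either solves (1) or shows that (1) is infeasible. By Lemma 2.2, $f$ is submodular.

**Lemma 3.1.** *One can compute positive integer vectors $\gamma^0=\mathbf 1,\gamma^1,\dots,\gamma^h$ with the following properties.*

1. *$\gamma^{t+1}\le r_t\gamma^t$ for $1\le t<h$.*
2. *$f$ is $\gamma^h$-convex on $Z$.*
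3. *For $1\le t\le h$, every box $Y\subseteq Z$ of width at most $\gamma^t$ can be cut in polynomial time, with at most $2n+1$ intervals per side, so that $f$ is $\gamma^{t-1}$-convex on each cell.*

**Proof.** In case (C) let $\gamma^t_j=\max(1,D_t/d_j)$. Part 1 is clear, and part 2 follows from Lemma 2.2. In a box of width at most $\gamma^t$, the variables with $d_j\ge D_t$ are fixed and the others satisfy $d_j\gamma_j^{t-1}=D_{t-1}$. So part 3 holds without any cutting.

In case (E), for $t\ge1$, let $\gamma_j^t=P_t$ if $d_j=p$ and $\gamma_j^t=Q_t$ if $d_j=q$. Part 1 follows from the recurrences. Penalties between variables of equal step satisfy the condition of Lemma 2.2 for every $\gamma^t$.

For $F$ as in (4) and $s\ge1$, call $w$ an *$s$-defect* if $F(w+P_s)\ne F(w)+Q_s$. We have

$$F(w+P_s)=Q_s+\lceil(pw+b-\varepsilon_s)/q\rceil .$$

Thus $w$ is an $s$-defect exactly when, for some integer $r$, the number $qr-pw-b$ lies in the half-open interval $[\min(0,-\varepsilon_s),\max(0,-\varepsilon_s))$. This interval has length $\delta_s$. In particular there are no $h$-defects, which proves part 2.

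We claim that, for $s<h$, distinct $s$-defects differ by at least $P_{s+1}$. Otherwise there are integers $m,r$ with $0<m<P_{s+1}$ and $|qr-pm|<\delta_s$. By (3),

$$(m,r)=\lambda(P_s,Q_s)+\mu(P_{s+1},Q_{s+1})$$

with $\lambda,\mu\in\mathbb Z$. The bounds on $m$ force $\lambda\ne0$ and $\lambda\mu\le0$. Since $\varepsilon_s\varepsilon_{s+1}\le0$, we obtain $|qr-pm|=|\lambda\varepsilon_s+\mu\varepsilon_{s+1}|\ge\delta_s$, a contradiction.

Now let $Y$ have width at most $\gamma^t$. If $t=1$, the variables of step $p$ are fixed because $P_1=1$, and the condition of Lemma 2.2 for (4) is vacuous. If $t\ge2$, each function (4) has at most one $(t-1)$-defect in the corresponding side $Y_j$. It can be found by integer programming in the two variables $w,r$ [12]. Cut each side immediately after each of its at most $2n$ defects. Lemma 2.2 then applies on every cell. ∎

Small quotients can be handled together. Divide $r_1,\dots,r_{h-1}$ into consecutive blocks. A quotient that is at least $L$ forms a block by itself. The others are collected into runs, and a run is closed when its product reaches $L$, or when a large quotient or the end of the sequence is met.

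A large quotient, or a run with product at least $L$, contributes at least 1 to $\Delta(L)$. Every other run precedes a large quotient or the end. So there are at most $2\Delta(L)+1$ blocks. We obtain levels

$$0=t_0<1=t_1<\dots<t_m=h,\qquad m\le2\Delta(L)+2,$$

such that for each $i$ either $t_i=t_{i-1}+1$ or $\gamma^{t_i}\le L^2\gamma^{t_{i-1}}$.

**Algorithm 3.1.** MIN$(Y,i)$

Input: A box $Y\subseteq Z$ of width at most $\gamma^{t_i}$.

Output: A minimiser of $f$ on $Y$.

[1] If $i=0$, return the only point of $Y$. Otherwise put $\gamma:=\gamma^{t_{i-1}}$.

[2] If $t_i=t_{i-1}+1$, cut $Y$ as in Lemma 3.1 and minimise the cell function by Theorem 2.1(1). To evaluate it at a cell, take the $\gamma$-cut of that cell and apply Theorem 2.1(2), with MIN$(\cdot,i-1)$ as the oracle.

[3] If $t_i>t_{i-1}+1$, take the $\gamma$-cut of $Y$ and apply Theorem 2.1(1), with MIN$(\cdot,i-1)$ as the oracle.

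**Theorem 3.1.** *In cases (C) and (E), OSDNI can be solved in time $L^{O(1+\Delta(L))}$. In particular it is polynomial when $h$ is bounded.*

**Proof.** Take the $\gamma^h$-cut of $Z$ and minimise its cell function by Theorem 2.1(2), with MIN$(\cdot,m)$ as the oracle. Lemmas 2.1 and 3.1 justify this and every use of Theorem 2.1 in the algorithm.

The cuts to which Theorem 2.1(1) is applied have at most $2n+1$ or $L^2$ intervals per side. Every oracle value is a value of $f$, so its length is polynomial in $L$ at all levels. Hence a call at level $i$ needs $L^{O(1)}$ calls at level $i-1$ and $L^{O(1)}$ further operations. The total is $L^{O(m)}$. ∎

**Example 3.1.** Let $p=q+1$ with an integer $q\ge2$. Then $h=2$, $(P_1,Q_1)=(1,1)$ and $(P_2,Q_2)=(q,q+1)$. The function (4) is $w+\lceil(w+b)/q\rceil$, and its 1-defects are the $w$ with $q\mid w+b$. Without continuous variables, OSDNI is therefore solvable in time polynomial in $L$, however large $q$ is.

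## 4. Lower bounds

Call a function *admissible* if it is an affine function plus a nonnegative combination of terms $\max_r(x_{j_r}+\kappa_r)$ and $-\min_r(x_{j_r}+\kappa_r)$, with constants $\kappa_r$. Minimising an admissible function subject to the constraints of (1) is again an instance of OSDNI, up to an additive constant. Each maximum is replaced by a new variable bounded below by its arguments, and each minimum by one bounded above by them. If the arguments are always multiples of $g$, the new variable can be given the step $g$. Note that $(x_i-x_j+\kappa)^+$ and $|x_i-x_j+\kappa|$ are admissible.

The next lemma lets two steps imitate a long chain. We write $\langle e\rangle$ for the closed segment between $0$ and $e$.

**Lemma 4.1.** *In case (E), let $1\le t<h$ and $0\le\rho\le a_{t+1}$. Let $m,r$ be integers such that $0\le m\le\rho Q_t$ and $qm-pr$ is within distance $\delta_{t+1}$ of $\langle\rho\varepsilon_t\rangle$. Then $Q_t$ divides $m$.*

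**Proof.** The number $m\varepsilon_t$ lies in $\langle\rho Q_t\varepsilon_t\rangle$, and $Q_t(qm-pr)$ is within $Q_t\delta_{t+1}$ of this segment. As $\rho Q_t<Q_{t+1}$, (3) gives

$$p\,|mP_t-rQ_t|=|Q_t(qm-pr)-m\varepsilon_t|\le\rho Q_t\delta_t+Q_t\delta_{t+1}<p.$$

So $mP_t=rQ_t$, and $P_t,Q_t$ are coprime. ∎

Fix a step set of type (C) or (E) and an integer $R\ge2$. We select *positions* $t(1)<\dots<t(K)$ and put $R_\mu=\min(r_{t(\mu)},R)$. In the following definitions $t=t(\mu)$.

* In case (C) we select all of $1,\dots,h-1$, and put $g=D_1$, $H_\mu=D_t$ and $V_\mu=D_{t+1}$.
* In case (E) we select the residue class modulo 4 in $\{1,\dots,h-3\}$ that contributes most to $\Delta(R)$, and put $g=q$, $H_\mu=qQ_t$ and $V_\mu=qQ_{t+2}$.

In both cases $H_\mu$ and $V_\mu$ are multiples of $g$, and

$$R_\mu H_\mu\le V_\mu,\qquad V_\mu\le H_{\mu+1}\ \ (\mu<K),\qquad\sum_\mu\log_R R_\mu\ge\frac{\Delta(R)-2}{4}.\tag{5}$$

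For (E), the first inequality follows from $Q_{t+2}\ge Q_{t+1}+Q_t\ge(a_{t+1}+1)Q_t$. Below, $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

**Lemma 4.2.** *One can construct, in time polynomial in $R$ and the length of the steps, a system as in (1) with these steps and no continuous variables that has the following property. It has variables $y_1,\dots,y_{K+1}$ and $v_{\mu i}$ $(1\le\mu\le K,\ 0\le i\le R_\mu)$ whose feasible values are exactly*

$$y_\mu=\sum_{\nu\ge\mu}\xi_\nu H_\nu,\qquad v_{\mu i}=y_{\mu+1}+[\xi_\mu\ge i]\,V_\mu,\tag{6}$$

*with arbitrary digits $\xi_\mu\in\{0,\dots,R_\mu-1\}$.*

**Proof.** Impose $y_{K+1}=0$ and

$$0\le y_\mu-y_{\mu+1}\le(R_\mu-1)H_\mu,\qquad 0\le v_{\mu i}-y_{\mu+1}\le V_\mu,$$
$$g\le v_{\mu i}-y_\mu+iH_\mu\le V_\mu.$$

By (5), the values (6) satisfy these constraints. They are the only solutions for which

$$y_\mu-y_{\mu+1}\in H_\mu\mathbb Z,\qquad v_{\mu i}-y_{\mu+1}\in V_\mu\mathbb Z.\tag{7}$$

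Indeed, (7) leaves the choices $0$ and $V_\mu$ for $v_{\mu i}-y_{\mu+1}$, and the last constraint selects $V_\mu$ exactly when $\xi_\mu\ge i$. It remains to enforce (7) without excluding any of the values (6).

In case (C), give $y_\mu$ the step $D_\mu$ and $v_{\mu i}$ the step $D_{\mu+1}$.

In case (E), give all these variables the step $q$, and add variables $\hat y_\mu,\hat v_{\mu i}$ of step $p$. With $t=t(\mu)$, define intervals

$$W_{K+1}=\{0\},\qquad W_\mu=W_{\mu+1}+\langle(R_\mu-1)\varepsilon_t\rangle,$$

and impose

$$y_\mu-\hat y_\mu\in W_\mu,\qquad v_{\mu i}-\hat v_{\mu i}\in W_{\mu+1}+\langle\varepsilon_{t+2}\rangle .$$

Since $R_\nu-1\le a_{t(\nu)+1}$, (3) shows that $W_{\mu+1}$ has length at most

$$\sum_{\nu>\mu}\bigl(\delta_{t(\nu)-1}-\delta_{t(\nu)+1}\bigr)\le\delta_{t+3}.$$

Apply Lemma 4.1 to $qm=y_\mu-y_{\mu+1}$ and $pr=\hat y_\mu-\hat y_{\mu+1}$, with index $t$ and $\rho=R_\mu-1$. Apply it also to $qm=v_{\mu i}-y_{\mu+1}$ and $pr=\hat v_{\mu i}-\hat y_{\mu+1}$, with index $t+2$ and $\rho=1$. This gives (7). Conversely, the values (6) extend to a solution by

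$$\hat y_\mu=p\sum_{\nu\ge\mu}\xi_\nu P_{t(\nu)},\qquad \hat v_{\mu i}=\hat y_{\mu+1}+[\xi_\mu\ge i]\,pP_{t+2}.$$

Finally, choose bounds of polynomial length that contain all these solutions. ∎

Put

$$s^+_{\mu i}=v_{\mu i},\qquad s^-_{\mu i}=y_{\mu+1}+iH_\mu .$$

By (5) we have $0\le y_1-y_\mu\le H_\mu-g$. Together with (5) and (6) this yields

$$
\begin{aligned}
\xi_\mu\ge i\ &\Longrightarrow\ s^+_{\mu i}\ge y_1+g\ \text{ and }\ s^-_{\mu i}\le y_1,\\
\xi_\mu< i\ &\Longrightarrow\ s^-_{\mu i}\ge y_1+g\ \text{ and }\ s^+_{\mu i}\le y_1.
\end{aligned}\tag{8}
$$

So every digit can be tested, in both directions, by a comparison with the one variable $y_1$.

**Theorem 4.1.** *Let a graph on $R$ vertices, an integer $k\ge2$ and a step set of type (C) or (E) with $\Delta(R)\ge8k+2$ be given. In polynomial time one can construct a feasible instance of OSDNI with these steps and no continuous variables, together with a number, such that the optimal value is at most that number if and only if the graph has a clique of size $k$.*

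**Proof.** Start with the system of Lemma 4.2. For each pair $(\mu,i)$ add variables $w^+_{\mu i},w^-_{\mu i}$ of step $g$ that lie between $y_1$ and $y_1+g$.

Fix $(\mu,i)$ and drop these subscripts. The quantity $\beta=[\xi_\mu\ge i]=(v-y_{\mu+1})/V_\mu$ is a linear function of the variables. Hence, on the feasible set, $|s^+-s^-|$ equals the *affine* function

$$\sigma=\beta(V_\mu-iH_\mu)+(1-\beta)\,iH_\mu .$$

It follows that

$$\Pi=\bigl(|w^+-s^+|+|w^--s^-|-\sigma+g\bigr)/g$$

is admissible. By (8), $\Pi=1-(w^+-w^-)/g$ if $\beta=1$, and $\Pi=1-(w^--w^+)/g$ if $\beta=0$. Thus $\Pi$ is a nonnegative integer, and it vanishes exactly when

$$w^+_{\mu i}=y_1+g\,[\xi_\mu\ge i],\qquad w^-_{\mu i}=y_1+g\,[\xi_\mu<i].\tag{9}$$

By (5), $\sum_\mu\log_RR_\mu\ge2k$, and each term is at most 1. So we can greedily choose $k$ disjoint groups of digits such that the product of the $R_\mu$ in each group is at least $R$. In each group, assign distinct digit strings to the $R$ vertices.

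For every pair of groups and every ordered pair of adjacent vertices, let $i_\mu$ be the digits that encode the two vertices in the two groups. Form the term

$$\Bigl(\min_\mu\min\bigl(w^+_{\mu,i_\mu},\,w^-_{\mu,i_\mu+1}\bigr)-y_1\Bigr)\Big/g,$$

where $\mu$ runs over both groups. This term is always 0 or 1. Under (9) it is 1 exactly when the two groups encode the two vertices. Let $\Phi$ be the sum of all these terms, and minimise the admissible function

$$k^2R^2\sum_{\mu,i}\Pi_{\mu i}-\Phi .$$

As $\Phi<k^2R^2$, its value is positive unless (9) holds throughout. Every choice of digits is compatible with (9), and then the value is minus the number of pairs of groups that encode adjacent vertices. So the minimum is at most $-\binom k2$ exactly when there is a clique of size $k$. All arguments of maxima and minima are multiples of $g$, so the auxiliary variables can have the step $g$. ∎

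**Corollary 4.1.** *OSDNI without continuous variables is NP-hard when the steps are powers of two, and when they are two consecutive Fibonacci numbers. Unless ETH fails, neither case (C) nor case (E) can be solved in time $\psi(h)L^{o(h)}$ for a computable function $\psi$.*

**Proof.** For $1,2,\dots,2^{h-1}$ and for Fibonacci pairs we have $\Delta(R)\ge(h-1)/\log_2R$, so $h=O(k\log R)$ suffices in Theorem 4.1.

For the second claim let $h=8k+3$. Use the chain $1,R,\dots,R^{h-1}$, or the coprime pair with $a_1=\dots=a_h=R$. Then $\Delta(R)=8k+2$ and, since we may assume $k\le R$, we have $L=R^{O(1)}$. Under ETH the $k$-clique problem has no algorithm with running time $\psi(k)R^{o(k)}$ [4]. ∎

**Corollary 4.2.** *Let $\mathcal P$ be a class of finite partial orders that is closed under isomorphism and induced suborders. Restrict OSDNI to instances whose step set, ordered by divisibility, belongs to $\mathcal P$. The problem is polynomial if $\mathcal P$ consists of chains of bounded length, and NP-hard otherwise.*

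**Proof.** The first claim follows from Theorem 3.1. In the other case $\mathcal P$ contains the two-element antichain or all finite chains, and Corollary 4.1 applies. ∎

## 5. Two steps and continuous variables

A continuous variable can measure the exact offset between two grids. We show that the binary digits of this offset can be extracted, whatever the quotients in Euclid's algorithm are.

**Theorem 5.1.** *Let a formula in conjunctive normal form with $m$ variables be given, together with rationals $p>q>0$ such that $p/q$ has reduced denominator $\kappa\ge2^m$. In polynomial time one can construct a feasible instance of OSDNI with steps $p,q$ and continuous variables, together with a number, such that the optimal value is at most that number if and only if the formula is satisfiable.*

*In particular, OSDNI with continuous variables is NP-hard even when the steps are two consecutive integers.*

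**Proof.** Rescale so that $p,q$ are integers with $\gcd(p,q)=2$. Then $q=2\kappa\ge2^{m+1}$. All constraints below have integral data, so by Remark 2.1 we may use variables of step 1 in place of continuous ones. All variables introduced explicitly are bounded by $3pq$ in absolute value.

Take $x\in q\mathbb Z$ and $y\in p\mathbb Z$ with $0\le y\le pq$, and require the offset $\theta=y-x$ to satisfy $0\le\theta\le2^{m+1}-2$. Its possible values are all the even numbers in this range, that is,

$$\theta=\sum_{k=1}^m\xi_k\omega_k,\qquad\omega_k=2^{m+1-k},\quad \xi\in\{0,1\}^m.$$

Put $\rho_0=\theta+1$ and

$$\rho_k=\theta+1-\omega_k-\sum_{j<k}\xi_j\omega_j\qquad(1\le k\le m).$$

Then $\rho_k\ge1$ if $\xi_k=1$, and $\rho_k\le-1$ if $\xi_k=0$. Moreover $\rho_k=\rho_{k-1}-\omega_k\operatorname{sgn}\rho_{k-1}$, so

$$|\rho_k|=\bigl|\,|\rho_{k-1}|-\omega_k\bigr|.\tag{10}$$

*Switches.* A switch is a pair of variables $x'\in q\mathbb Z$, $y'\in p\mathbb Z$ with

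$$x\le x'\le x+q,\qquad y\le y'\le y+p,\qquad 0\le y'-x'\le p-1.$$

Since $0\le\theta<q$, the solutions are $(x',y')=(x+q\beta,\,y+p\beta)$ with $\beta\in\{0,1\}$. We identify the switch with $\beta=(x'-x)/q$, a linear function of the variables. On the feasible set,

$$\beta\theta=(y'-x-p)^+,\qquad-\beta\theta=(x'-y)^+-q\beta ,$$

so both products are admissible. For switches $\beta_1,\dots,\beta_r$, the functions $(\beta_1-\beta_2)^+$ and $-\min_j\beta_j$ are also admissible.

*Extracting the digits.* For $k=1,\dots,m$ introduce two switches $\beta_k,\bar\beta_k$ and two variables $v_k^+,v_k^-$ of step 1. Writing $v_0^+=y$ and $v_0^-=x-1$, impose

$$v_k^+\ge\max(v_{k-1}^+,\,v_{k-1}^-+\omega_k),\qquad v_k^-\le\min(v_{k-1}^+,\,v_{k-1}^-+\omega_k).\tag{11}$$

These are four dual network inequalities. Call level $k$ *correct* if

$$\beta_k=\xi_k,\qquad\bar\beta_k=1-\xi_k,\qquad v_k^+-v_k^-=|\rho_k|.$$

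For every $\xi$ all levels can be made correct within the bounds: take equality in (11) and use (10). Define the admissible, integer-valued function

$$
\begin{aligned}
\Pi_k={}&v_k^+-v_k^-+(\bar\beta_k-\beta_k)(\theta+1-\omega_k)\\
&+\sum_{j<k}\omega_j\bigl((\beta_k-\bar\beta_j)^++(\bar\beta_k-\beta_j)^+-\bar\beta_k\bigr).
\end{aligned}
$$

Suppose that all levels below $k$ are correct. Then the bracket in the $j$th summand equals $(\beta_k-\bar\beta_k)\xi_j$, and therefore

$$\Pi_k=v_k^+-v_k^--(\beta_k-\bar\beta_k)\rho_k .$$

By (10) and (11), $v_k^+-v_k^-\ge|\rho_k|$. Since $\rho_k\ne0$, it follows that $\Pi_k\ge0$, with equality exactly when level $k$ is correct.

*The formula.* Represent the $k$th Boolean variable by $\beta_k$ and its negation by $\bar\beta_k$. The indicator of a clause $\ell_1\vee\dots\vee\ell_r$ is the sum of the indicators of the conjunctions $\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}\wedge\ell_j$ for $j=1,\dots,r$. Replace each conjunction by the minimum of the corresponding switches, and let $\Phi\ge0$ be the sum over all clauses. Then $-\Phi$ is admissible. If all levels are correct, $\Phi$ is the number of clauses satisfied by $\xi$.

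Choose an integer $M$ of polynomial length such that $\Phi$ and all $|\Pi_k|$ are at most $M-1$ on the feasible set. Minimise

$$\sum_{k=1}^mM^{m+1-k}\,\Pi_k-\Phi .$$

If $k$ is the first incorrect level, the value is at least

$$M^{m+1-k}-(M-1)\sum_{j=0}^{m-k}M^j=1.$$

Hence the minimum is minus the largest number of simultaneously satisfiable clauses. For the last statement of the theorem take $q=2^m$ and $p=q+1$. ∎

**Remark 5.1.** A large $\kappa$ is necessary for such a reduction, because the problem can be solved in time polynomial in $L$ and $\kappa$. To see this, define $f$ as in case (C). It is $\gamma$-convex for $\gamma_j=\kappa p/d_j$. In a cell of the $\gamma$-cut, each variable of step $p$ has at most $\kappa$ values. Cut these sides into single points and use Theorem 2.1(1). The variables that remain free have steps $1$ and $q$, and the algorithm for chains applies to them.

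## 6. A note on an application

In the multiprocessor model of [2], processor $j$ needs time $a_{ij}$ to prepare a component for the next stage on processor $i$. In max-algebraic notation $(A\otimes x)_i=\max_j(a_{ij}+x_j)$ and $(\lambda\otimes x)_i=\lambda+x_i$. Starting times $x$ can be repeated with period $\lambda$ if $A\otimes x\le\lambda\otimes x$, and they give a steady state if equality holds.

Suppose that the starting times are bounded and that processor $j\in J$ can start only at the ticks $d_j\mathbb Z$ of its clock. A component waits for time $\lambda+x_i-x_j-a_{ij}$ before it is used. Minimising a nonnegatively weighted sum of these waiting times is an instance of OSDNI with $b_{ij}=a_{ij}-\lambda$. Conversely, after adding a processor fixed at time 0, every linear objective has this form up to a constant. So the results above apply to this scheduling problem.

For steady states no objective is needed to obtain hardness.

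**Theorem 6.1.** *It is NP-hard to decide whether $A\otimes x=\lambda\otimes x$ has a solution with $l\le x\le u$ and $x_j\in d_j\mathbb Z$ for all $j$. This holds when the steps are powers of two, and when they are two consecutive Fibonacci numbers.*

**Proof.** Given a formula in conjunctive normal form, take the system of Lemma 4.2 with $R=2$ and at least one digit for each Boolean variable. Let $\lambda=0$, and let $A$ contain the matrix of this system with zero diagonal. In these rows $A\otimes x=x$ is equivalent to $A\otimes x\le x$.

Represent the literals of the $\mu$th variable by $s^+_{\mu1}$ and $s^-_{\mu1}$. For each clause add a variable of step $g$, with sufficiently wide bounds, whose row equates it to the maximum of $y_1+g/2$ and the representatives of its literals. By (8), this maximum is a multiple of $g$ exactly when the clause is satisfied. Give all unspecified entries of $A$ a value below $\min_i l_i-\max_j u_j$, so that they have no effect. ∎
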